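\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\bPhi}{\bar\Phi}

\begin{document}

\title{On the price of full efficiency under contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a location-scale model in which a majority of the observations are normal. The others are outliers that diverge at an unknown speed and may depend on the normal observations. Redescending M-estimators can be root-$n$ consistent and 95\% efficient in this model. We show that 100\% is out of reach: an estimator that is asymptotically equivalent to the average of the normal observations under one contamination fails to be root-$n$ consistent under another.

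We then find the exact price of efficiency. Suppose a location equivariant estimator has relative mean squared error $1+e^{-L_n}$ on clean data, where $L_n\to\infty$ and $L_n=o(n^{1/3})$. To first order, outliers beyond $\Delta_n\to\infty$ standard deviations can add $\Delta_n[2L_n\{1-\Phi(\Delta_n)\}]^{1/2}$ standard errors to its error. A thinned average attains this bound, with its constant, without knowing $\Delta_n$, the scale or the number of outliers. Prior information on the number of outliers restores full efficiency if and only if it is accurate to $o(n^{1/2})$.
\end{abstract}

\section{Introduction}

In 1960, Anscombe proposed to judge a rule for rejecting outliers as one would judge an insurance policy \citep{anscombe}. The premium is the added mean squared error on clean data, and the protection is what the rule achieves on contaminated data. Later work suggested that the premium can be made to vanish at little cost. For instance, \cite{gervini} combined full asymptotic efficiency at the normal model with the highest breakdown point.

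A breakdown point only guarantees a bounded error. \cite{kn} ask for more, namely root-$n$ inference when a proportion of the observations are diverging `outliers'. They show that the Tukey estimator can deliver this, with 95\% efficiency relative to the infeasible average of the `good' observations, provided the scale is estimated consistently. For full efficiency they look to least trimmed squares (LTS), and they suggest that the proportion of `good' observations may be easier to handle than the scale.

We determine how far their result can be improved when the `good' errors are normal. First, the last step to full efficiency cannot be taken by any estimator, even with known scale. An estimator that is fully efficient under one diverging contamination loses root-$n$ consistency under another.

Second, we find the exact trade-off between premium and protection. This is the main result. We give a lower bound for all estimators and construct one estimator that attains it, including the constant, for every speed of divergence. As an example, suppose a location equivariant estimator may waste the equivalent of one observation on clean data. It can remain fully efficient against all `outliers' beyond $\Delta_n\to\infty$ standard deviations if and only if
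\begin{equation}\label{intro}
\Delta_n^2-2\log\log n-\log\log\log n\to\infty .
\end{equation}
So divergence alone is too little. But `outliers' may lie far inside the range of the `good' errors, for which $\Delta_n^2$ would be about $2\log n$. The oracle theory for LTS in \cite{bjn} places them outside that range and takes their number as known.

Third, we show that the unknown number of `outliers' is the source of the difficulty. It must be known up to $o(n^{1/2})$ for the impossibility to disappear. It can be estimated up to $O_p(n^{1/2})$, but no better.

Section \ref{sec:background} reviews related work. Section \ref{sec:results} has the model and the results, which are illustrated in Section \ref{sec:illustration}. Proofs are in the Appendix.

\section{Background}\label{sec:background}

\subsection{Redescending M-estimators}
An estimator has a finite rejection point if its influence function vanishes outside a bounded set \citep{hampel}. \cite{collins} used such estimators for distributions that are symmetric in the centre and arbitrary in the tails. Theorem 3.3 of \cite{kn} gives their asymptotic distribution under diverging contamination with an estimated scale. These results concern the sufficiency of a finite rejection point. They leave open whether it is needed, and whether a data-driven cut-off can avoid the loss of efficiency.

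\subsection{Fully efficient robust estimators}
Robust estimators that are fully efficient for clean normal data include those of \cite{beran}, \cite{gervini} and \cite{sun}. Their robustness is expressed through continuity or breakdown properties. The LTS estimator \citep{rousseeuw} is also fully efficient under contamination, when the number of `outliers' is known and they lie outside the range of the `good' errors \citep{bjn}.

\subsection{The cost of doing well at one model}
\cite{bickel83,bickel84} showed that an estimator with a small excess risk $\delta$ at a submodel of a normal shift model pays a price of order $\log(1/\delta)$ elsewhere; see also \cite{brownlow} and \cite{aks}. Our lower bounds use the same change of measure idea. Theorem \ref{thm:loss} is also close to the bias calculation for $n^{-1/2}$-neighbourhoods in \cite{rieder}, here with a growing radius and a receding contamination. What is particular to the present problem is that `outliers' can only add observations, that they do so in a tail of vanishing probability, and that one estimator must handle all such tails at once.

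\cite{luogao} and \cite{wang} study confidence intervals that adapt to an unknown contamination proportion. In their models the contamination may sit in the centre of the distribution, so that root-$n$ inference is not available for a fixed proportion.

\section{Asymptotic results}\label{sec:results}

\subsection{Asymptotic sequence of models}
We use the framework of \cite{kn}. Let $y_i=\mu_\circ+\sigma_\circ\varepsilon_i$ for $i=1,\dots,n$. A deterministic set $\zeta_n$ with $h$ elements indexes the `good' observations. A \emph{diverging contamination} is a sequence of such sets and of joint laws for the errors that satisfies the following.

\begin{assumption}\label{as:model}
\hphantom{x}\\
$(i)$: $h/n\to\lambda$ with $1/2<\lambda\le1$.\\
$(ii)$: The errors $\varepsilon_i$, $i\in\zeta_n$, are i.i.d.\ with a fixed distribution $\mathsf F$.\\
$(iii)$: For a deterministic $\Delta_n\to\infty$, almost surely $|\varepsilon_j|>\Delta_n$ for all $j\notin\zeta_n$.
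\end{assumption}

We then say that the contamination has \emph{gap} $\Delta_n$. The `outliers' may depend on the `good' errors. The \emph{clean model} has $h=n$ and therefore has every gap. Assumption 3.2$(i)$ of \cite{kn} requires that $\min_{j\notin\zeta_n}|\varepsilon_j|\pto\infty$. This agrees with $(iii)$ after changing the `outliers' on an event of vanishing probability.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and let $\bPhi=1-\Phi$. When $\mathsf F=\Phi$, the benchmark is the average $\bar y_{\zeta_n}$ of the `good' observations, for which
$$Z_n=h^{1/2}(\bar y_{\zeta_n}-\mu_\circ)/\sigma_\circ$$
is standard normal. We call $\hat\mu$ \emph{fully efficient} under a contamination if it has the oracle property $h^{1/2}(\hat\mu-\bar y_{\zeta_n})\pto0$. In all lower bounds, estimators may depend on $\sigma_\circ$, $\lambda$ and $\mathsf F$.

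\subsection{A finite rejection point is necessary}
The first result holds for any $\mathsf F$. Let $\hat\theta$ estimate $\theta_\circ$, which is $\mu_\circ$ or $\sigma_\circ$.

\begin{assumption}\label{as:linear}
\hphantom{x}\\
$(i)$: Under one diverging contamination, for instance the clean model,
$$h^{1/2}(\hat\theta-\theta_\circ)=h^{-1/2}\textstyle\sum_{i\in\zeta_n}\psi(\varepsilon_i)+o_p(1),$$
where $\EE\psi(\varepsilon_i)=0$ and $\EE\psi^2(\varepsilon_i)<\infty$.\\
$(ii)$: $\mathsf F\{x:|x|>c,\ \psi(x)\ne0\}>0$ for every $c$.
\end{assumption}

\begin{theorem}[Loss of root-$n$ consistency]\label{thm:loss}
\hphantom{x}\\
Suppose Assumption \ref{as:linear}. Then a diverging contamination with the same $\mu_\circ,\sigma_\circ,\lambda,\mathsf F$ exists under which $n^{1/2}|\hat\theta-\theta_\circ|\pto\infty$.
\end{theorem}

It is therefore not enough that $\psi$ tends to zero, however fast. For $\mathsf F=\Phi$, a fully efficient estimator has $\psi(x)=\sigma_\circ x$, so the theorem applies. It covers the estimators of \cite{gervini} and \cite{sun}. It also covers LTS with any estimate of $h$ that makes it fully efficient under some diverging contamination.

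\subsection{A lower bound}
We now quantify the loss.

\begin{assumption}\label{as:normal}
\hphantom{x}\\
$(i)$: $\mathsf F=\Phi$.\\
$(ii)$: $L_n$ is deterministic, $L_n\to\infty$ and $L_n=o(n^{1/3})$.
\end{assumption}

Say that $\hat\mu$ is fully efficient \emph{at rate} $L_n$ under a contamination if
\begin{equation}\label{rate}
\limsup_{n\to\infty}L_n^{-1}\log\PP\big(h^{1/2}|\hat\mu-\bar y_{\zeta_n}|>\eta\sigma_\circ\big)\le-1\quad\text{for all }\eta>0 .
\end{equation}
Every fully efficient estimator has some rate $L_n\to\infty$. The rate is linked to Anscombe's premium. If $\hat\mu$ is location equivariant, then $\hat\mu-\bar y$ is independent of the full sample average $\bar y$ in the clean normal model. In that model, the premium is thus
\begin{equation}\label{premium}
\delta_n(\hat\mu)=n\EE(\hat\mu-\mu_\circ)^2/\sigma_\circ^2-1=n\EE(\hat\mu-\bar y)^2/\sigma_\circ^2 .
\end{equation}
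By Markov's inequality, $\delta_n(\hat\mu)\le e^{-L_n}$ implies (\ref{rate}) in the clean model. Define
\begin{equation}\label{bn}
b_n=\Delta_n\{2L_n\bPhi(\Delta_n)\}^{1/2}.
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
\hphantom{x}\\
Suppose Assumption \ref{as:normal}. Let $\hat\mu$ be fully efficient at rate $L_n$ under one diverging contamination with gap $\Delta_n$. Then a contamination with gap $\Delta_n$ and the same $\mu_\circ,\sigma_\circ,\lambda$ exists under which
$$h^{1/2}|\hat\mu-\mu_\circ|/\sigma_\circ\ge|Z_n|+\{1+o(1)\}b_n+o_p(1).$$
\end{theorem}

The bound holds even if $\Delta_n$ is known. The proof hides about $\{2L_nh\bPhi(\Delta_n)\}^{1/2}$ additional `outliers' in one tail, where they have the shape of the normal distribution. The `good' observations produce such a surplus by chance just often enough that $\hat\mu$ cannot afford to react to it.

\subsection{An estimator that attains the bound}\label{sec:thin}
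The construction has two steps.

\emph{Preliminary estimators.} Let $\hat m$ be the sample median and $\hat s=\mathrm{med}\,|y_i-\hat m|$. These can be inconsistent, and we use them only to find a window without `outliers'. Let
$$g_0(y)=\big[\max\{0,1-(y-\hat m)^2/\hat s^2\}\big]^2,\qquad g_1(y)=(y-\hat m)g_0(y).$$
Define $\tilde\mu,\tilde\sigma^2,\tilde h$ by
\begin{equation}\label{pilot}
\begin{gathered}
\sum_{i=1}^ng_r(y_i)(y_i-\tilde\mu)=\tilde\sigma^2\sum_{i=1}^n\dot g_r(y_i),\qquad r=0,1,\\
\tilde h=\sum_{i=1}^ng_0(y_i)\Big/\int g_0(\tilde\mu+\tilde\sigma x)\,d\Phi(x).
\end{gathered}
\end{equation}
The first two equations are linear in $(\tilde\mu,\tilde\sigma^2)$. They are weighted score matching equations \citep{hyvarinen}, and fitting a normal curve of unknown mass to the centre of the data follows \cite{efron}. By Lemma \ref{lem:pilot}, $\tilde\mu$, $\tilde\sigma$ and $\tilde h/h$ are root-$n$ consistent under every diverging contamination with $\mathsf F=\Phi$. In particular, $\tilde\sigma$ can serve as the consistent scale estimator that \cite{kn} need for the Tukey estimator.

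\emph{Thinning.} Let $z_i=(y_i-\tilde\mu)/\tilde\sigma$ and $\ell_n=L_n+\log n$. For a constant $K\ge1$, define the envelope
\begin{multline}\label{envelope}
U(z)=\tilde h\bPhi(z)+\{2L_n\tilde h\bPhi(z)\}^{1/2}\\
+K\big\{(nL_n)^{1/2}e^{-z^2/3}+n^{1/2}e^{-z}+\ell_n\big\}
\end{multline}
for $0\le z\le3\ell_n^{1/2}$, and $U(z)=0$ for larger $z$. The first term is the expected tail count, the second determines the constant in $b_n$, and the rest absorbs smaller errors.

Visit the observations with $z_i\ge0$ in decreasing order of $|z_i|$. Keep an observation if the number kept, including it, is then at most $U(|z_i|)$. Do the same, with a separate count, for those with $z_i<0$. Let $\hat\zeta$ index the kept observations. If $\hat s=0$, if (\ref{pilot}) has no unique solution with $\tilde\sigma^2>0$, or if nothing is kept, let $\hat\zeta$ be the full sample. Write $\hat h$, $\hat\mu_{\textsc t}$ and $\hat\sigma_{\textsc t}^2$ for the number, average and variance of the kept observations. We call $\hat\mu_{\textsc t}$ the \emph{thinned average}. It is location and scale equivariant.

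The comparison of empirical and normal tails is taken from \cite{gervini}, and checking all cut-offs at once is in the spirit of \cite{lepski}. However, Gervini and Yohai delete the most extreme observations, as does LTS. That removes the `good' observations lying beyond a cluster of `outliers'. Thinning deletes observations where the surplus occurs. It also treats the two tails separately, which is how we obtain the sharp constant.

\begin{theorem}[Attainment]\label{thm:upper}
\hphantom{x}\\
Suppose Assumption \ref{as:normal}. For each $\lambda_0\in(1/2,1]$ there is a $K_0$, depending only on $\lambda_0$, such that the following hold for any fixed $K\ge K_0$.\\
$(a)$: If $h/n\ge\lambda_0$ and the gap is $4\ell_n^{1/2}$, as in the clean model, then $\PP(\hat\zeta\ne\zeta_n)\le6e^{-L_n}$ for large $n$. Thus, $\hat\mu_{\textsc t}$ is fully efficient at rate $L_n$.\\
$(b)$: The premium satisfies $\delta_n(\hat\mu_{\textsc t})\le\exp[-\{1+o(1)\}L_n]$.\\
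$(c)$: Under every diverging contamination, with any $\lambda>1/2$ and any gap $\Delta_n\to\infty$, we have $\hat h/h\pto1$, $\hat\sigma_{\textsc t}\pto\sigma_\circ$ and
$$h^{1/2}|\hat\mu_{\textsc t}-\bar y_{\zeta_n}|/\sigma_\circ\le\{1+o_p(1)\}b_n+o_p(1).$$
\end{theorem}

Together, Theorems \ref{thm:lower} and \ref{thm:upper} show that the smallest worst-case error at rate $L_n$ is $|Z_n|+b_n$ standard errors, to first order. When $b_n\to0$, the ordinary $t$-statistic $\hat h^{1/2}(\hat\mu_{\textsc t}-\mu_\circ)/\hat\sigma_{\textsc t}$ of the kept observations is asymptotically $\mathsf N(0,1)$. Solving $b_n\to0$ for the gap gives the next result.

\begin{theorem}[Critical gap]\label{thm:gap}
\hphantom{x}\\
Suppose Assumption \ref{as:normal}, let $\Delta_n\to\infty$, and put
$$s_n=\Delta_n^2-2\log L_n-\log\log L_n .$$
Consider the location equivariant estimators with $\delta_n(\hat\mu)\le e^{-L_n}$ for large $n$.\\
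$(a)$: One of them is fully efficient under every contamination with gap $\Delta_n$ if and only if $s_n\to\infty$.\\
$(b)$: One of them is root-$n$ consistent under every contamination with gap $\Delta_n$ if and only if $s_n$ is bounded below.\\
In both cases, the thinned average computed with $2L_n$ in place of $L_n$ suffices.
\end{theorem}

The premium refers to the clean model, so the contamination that proves necessity in Theorem \ref{thm:gap} has $\lambda=1$. For a fixed $\lambda<1$, Theorems \ref{thm:lower} and \ref{thm:upper} give the same thresholds when the rate (\ref{rate}) is instead required under a contamination with that $\lambda$ and gap $\max(\Delta_n,4\ell_n^{1/2})$.

\subsection{The number of `outliers'}
Knowing $\sigma_\circ$ and $\lambda$ does not help against Theorem \ref{thm:loss}. Knowing $h$ does, provided it is known accurately enough.

\begin{theorem}\label{thm:h}
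Suppose $\mathsf F=\Phi$ and let $1/2<\lambda\le1$.\\
$(a)$: Let integers $h_\circ\le n$ with $h_\circ/n\to\lambda$ and numbers $0\le a_n=o(n)$ be given. An estimator that is fully efficient under all diverging contaminations with $h_\circ-a_n\le h\le h_\circ$ exists if and only if $a_n=o(n^{1/2})$. It need not depend on $\sigma_\circ$.\\
$(b)$: We have $\tilde h-h=O_p(n^{1/2})$ under all diverging contaminations with proportion $\lambda$. No estimator of $h$ has error $o_p(n^{1/2})$ under all of them.
\end{theorem}

The estimator in $(a)$ averages the observations in the widest window whose count is compatible with $h_\circ$ normal observations. Such a count shows that the window holds few `outliers', which cannot be verified when $h$ is unknown.

\section{Illustration}\label{sec:illustration}
A premium of $1/n$ amounts to losing one observation. Then $L_n=\log n$, and Theorem \ref{thm:gap}$(a)$ gives (\ref{intro}). The condition is the same for any premium $n^{-a}$ with $a>0$. It holds, in particular, when the `outliers' are outside the range of the `good' errors. A premium of $\exp(-n^a)$ with $0<a<1/3$ needs $\Delta_n^2-2a\log n-\log\log n\to\infty$.

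In the critical case $s_n\to s$, Mills' ratio gives $b_n^2\to b^2=2\pi^{-1/2}e^{-s/2}$. Consider intervals of $\pm1.96$ standard errors of $\bar y_{\zeta_n}$ around an estimator with rate $L_n$. By Theorems \ref{thm:lower} and \ref{thm:upper}, the best worst-case limiting coverage is $\PP(|Z_n|+b\le1.96)$. For $s=-4,0,4,8$ this is $0$, $0.63$, $0.88$ and $0.93$. These are limits and not simulation results.

\section{Discussion}
If all that is known about the `outliers' is that they diverge, then the asymptotic result of \cite{kn} has the best possible form. The efficiency of the Tukey estimator can be moved towards one by increasing its tuning parameter. But root-$n$ consistency rules out full efficiency, and it forces a finite rejection point on any asymptotically linear estimator (Theorem \ref{thm:loss}). Of the two nuisance quantities they discuss, the scale can be estimated as accurately as needed, whereas the number of `good' observations narrowly cannot (Theorem \ref{thm:h}).

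A slightly stronger assumption changes the conclusion. Under (\ref{intro}), the thinned average gives fully efficient inference without nuisance parameters for every $\lambda>1/2$, at a premium of at most one observation.

The sharp results are asymptotic and concern location with normal `good' errors. We have not calibrated $K$ for finite samples. The hidden `outliers' in our lower bounds need not be outside the range of the `good' errors. Hence, the bounds do not decide whether LTS with the cumulant based estimator of $h$ is fully efficient in the narrower model of \cite{bjn}.

\appendix
\section{Proofs}
Expressing everything in terms of the errors, we take $\mu_\circ=0$ and $\sigma_\circ=1$. We drop the index $n$ from $\zeta_n,L_n,\ell_n,\Delta_n$ and take $n$ so large that $L\ge1$. Constants $C$ may change from line to line. They may depend on a lower bound for $h/n$, but not on $n$, $L$ or $K$.

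\subsection{Lower bounds}
Let $\PP$ be the law of the errors at sample size $n$, and let $A$ be a Borel set with $p=\mathsf F(A)>0$. For $S\subset\zeta$, let $\PP^S$ be $\PP$ conditioned on $\varepsilon_i\in A$ for all $i\in S$. Under $\PP^S$, the errors indexed by $\zeta\setminus S$ are still i.i.d.\ with law $\mathsf F$, and the original `outliers' keep their gap. We regard $\zeta\setminus S$ as the new `good' set.

\begin{lemma}\label{lem:hide}
Let $0\le k<h$ and $m=(h-k)p$. Let $\mathsf Q$ be the average of $\PP^S$ over all $k$-subsets $S$ of $\zeta$. For every event $E$ and $t>0$,
$$\mathsf Q(E)\le\PP(E)\exp\Big\{\frac{k(k+1)}{2m}+\frac{tk}{m^{1/2}}\Big\}+\frac1{t^2}.$$
\end{lemma}

\begin{proof}
Let $N=\#(i\in\zeta:\varepsilon_i\in A)$. Then
$$\frac{d\mathsf Q}{d\PP}=p^{-k}\binom Nk\Big/\binom hk=\prod_{i=0}^{k-1}\frac{N-i}{(h-i)p}.$$
Under $\mathsf Q$, $N-k$ is binomial with mean $m$. By Chebyshev's inequality, the event $k\le N\le k+m+tm^{1/2}$ has $\mathsf Q$-probability at least $1-t^{-2}$. On this event, the $i$th factor is at most $1+(k-i+tm^{1/2})/m$, since $(h-i)p\ge m$. Use $1+x\le e^x$ and sum the exponents over $i$.
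\end{proof}

If $\PP(E_n)\to0$, $A$ is fixed and $k=O(n^{1/2})$, then the exponent in Lemma \ref{lem:hide} is bounded for each $t$. As $t$ is arbitrary, we get
\begin{equation}\label{contig}
\min_{S\subset\zeta:\,|S|=k}\PP^S(E_n)\to0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Let $\PP$ be the contamination in Assumption \ref{as:linear}$(i)$. The event
$$E_n=\big\{|h(\hat\theta-\theta_\circ)-\textstyle\sum_{i\in\zeta}\psi(\varepsilon_i)|>h^{1/2}\big\}$$
has $\PP(E_n)\to0$. Fix an integer $c\ge1$. By Assumption \ref{as:linear}$(ii)$, there are $a>0$ and $A\subset\{|x|>c\}$ with $\mathsf F(A)>0$ such that $\psi\ge a$ on $A$ or $\psi\le-a$ on $A$. Let $k=\lceil ch^{1/2}/a\rceil$ and let $S$ attain the minimum in (\ref{contig}). Under $\PP^S$ and outside $E_n$,
$$h^{1/2}|\hat\theta-\theta_\circ|\ge c-1-\big|h^{-1/2}\textstyle\sum_{i\in\zeta\setminus S}\psi(\varepsilon_i)\big|.$$
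By Chebyshev's inequality there is an $n_c$ such that, for $n\ge n_c$, we have $k/n\le1/c$ and
$$\PP^S\big(h^{1/2}|\hat\theta-\theta_\circ|<c/2-1\big)\le1/c+4\EE\psi^2/c^2 .$$
Choose $c=c_n\to\infty$ so slowly that $n\ge n_{c_n}$ for large $n$. The resulting laws $\PP^S$ form a contamination with proportion $\lambda$ and gap $\min(\Delta,c_n)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\PP$ be the contamination under which (\ref{rate}) holds. Fix $0<a<1$ and $\eta>0$. Let $E_n=\{h^{1/2}|\hat\mu-\bar y_\zeta|>\eta\}$, $p=\bPhi(\Delta)$ and
$$k=\max\{0,\lfloor a(2Lhp)^{1/2}\rfloor-1\}.$$
Then $k=o(h)$ and $k(k+1)\le2a^2Lhp$.

Apply Lemma \ref{lem:hide} with $t=L^{1/4}$ to $A=(\Delta,\infty)$ and to $A=(-\infty,-\Delta)$, writing $\PP^S_+$ and $\PP^S_-$ for the conditional laws. The exponent is at most $\{a^2+o(1)\}L$. By (\ref{rate}), $\mathsf Q(E_n)\to0$ in both cases. Averaging the sum over $S$, we find one $k$-set $S$ with $\PP^S_+(E_n)+\PP^S_-(E_n)\to0$.

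Let $\zeta'=\zeta\setminus S$, $h'=h-k$ and $H=\{\bar y_{\zeta'}\ge0\}$. Define
$$\PP'(\cdot)=\PP^S_+(\cdot\cap H)+\PP^S_-(\cdot\cap H^c).$$
The errors indexed by $\zeta'$ are i.i.d.\ normal under both $\PP^S_\pm$, and they determine $H$. So $\PP'$ is a probability law under which they are i.i.d.\ normal. It is a contamination with gap $\Delta$ and proportion $\lambda$, and $\PP'(E_n)\to0$.

Under $\PP'$, the errors in $S$ have the sign of $\bar y_{\zeta'}$, so $h|\bar y_\zeta|\ge h'|\bar y_{\zeta'}|+k\Delta$. With $Z_n=(h')^{1/2}\bar y_{\zeta'}$ we get, outside $E_n$,
$$(h')^{1/2}|\hat\mu|\ge(h'/h)|Z_n|+(h'/h)^{1/2}k\Delta h^{-1/2}-\eta .$$
By the choice of $k$, we have $k\Delta h^{-1/2}\ge ab_n-\min(2\Delta h^{-1/2},b_n)$. The minimum tends to zero, since its first entry is small when $\Delta\le n^{1/4}$ and its second entry is small otherwise. Finally, let $a\uparrow1$ and $\eta\downarrow0$ with $n$, so slowly that $\PP'(E_n)\to0$ still holds.
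\end{proof}

\subsection{Auxiliary results}
From now on $\mathsf F=\Phi$. Let $D$ be the supremum distance between $\Phi$ and the empirical distribution function of the `good' errors. \cite{massart} shows that
\begin{equation}\label{dkw}
\PP(D>t)\le2\exp(-2ht^2)\quad\text{for all }t>0 .
\end{equation}
Let $\omega=|\tilde\mu|+|\tilde\sigma-1|+|\tilde h/h-1|$.

\begin{lemma}\label{lem:pilot}
For each $\lambda_0>1/2$ there are $C_0,d,\Delta_0>0$ with the following property. If $h/n\ge\lambda_0$, $D\le d$ and $|\varepsilon_j|>\Delta_0$ for all $j\notin\zeta$, then the preliminary estimators are well defined and $\omega\le C_0D$.
\end{lemma}

\begin{proof}
Choose $a$ and $d\le1/8$ with $\lambda_0\{2\Phi(a)-1-2d\}>1/2$, and let $\Delta_0=3a$. More than half of the sample is in $[-a,a]$, so $|\hat m|\le a$ and $\hat s\le2a$. The interval $[\hat m-\hat s,\hat m+\hat s]$ therefore contains no `outliers'. It contains at least $n/2\ge h/2$ observations. Thus $1/2\le2\hat s\varphi(0)+2d$, which gives $\hat s\ge1/4$.

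So $(\hat m,\hat s)$ lies in a fixed compact set, and only `good' observations enter (\ref{pilot}). On that set, the functions $g_r(y)$, $yg_r(y)$ and $\dot g_r(y)$ have uniformly bounded total variation. By partial integration, their averages over $\zeta$ differ from their $\Phi$-integrals by at most $CD$.

Replace the averages by the integrals. Since $\int\dot g_r\,d\Phi=\int xg_r\,d\Phi$, the linear system is then solved by $(\tilde\mu,\tilde\sigma^2)=(0,1)$, and its determinant is
$$\textstyle\int g_0\,d\Phi\int x^2g_0\,d\Phi-\big(\int xg_0\,d\Phi\big)^2 .$$
This is positive by the Cauchy--Schwarz inequality and continuous in $(\hat m,\hat s)$, hence bounded away from zero. After reducing $d$, the sample system has a unique solution, and $|\tilde\mu|+|\tilde\sigma-1|\le CD$. Finally, $\int g_0(\mu+\sigma x)d\Phi(x)$ is uniformly Lipschitz and bounded away from zero for $(\mu,\sigma)$ near $(0,1)$. Hence $|\tilde h/h-1|\le CD$.
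\end{proof}

\begin{lemma}\label{lem:tail}
Let $N(x)=\#(i\in\zeta:\varepsilon_i\ge x)$.\\
$(a)$: Each moment of $W_+=h^{-1/2}\sup_{x\ge-1}e^{2x}|N(x)-h\bPhi(x)|$ is bounded in $n$.\\
$(b)$: With probability at least $1-2e^{-L}$, we have $N(x)=0$ for $x\ge(2\ell)^{1/2}$ and
$$N(x)\le h\bPhi(x)+\{2Lh\bPhi(x)\}^{1/2}+C(h^{1/2}e^{-2x}+\ell)\quad\text{for all }x\ge-1.$$
\end{lemma}

\begin{proof}
Write $N(x)=B(u)$, where $u=\bPhi(x)$ and $B(u)$ counts how many of $h$ independent uniform variables fall in $[0,u]$. Then $\{B(u)-hu\}/(1-u)$ is a martingale as $u$ increases, and $B(u)/u$ is a martingale as $u$ decreases \citep[Section 3.6]{sw}.

$(a)$ For $q\ge2$ and integers $j\ge-1$, the inequalities of Doob and of Marcinkiewicz and Zygmund give
$$\big\|\sup_{x\ge j}|N(x)-h\bPhi(x)|\big\|_q\le C\|N(j)-h\bPhi(j)\|_q\le C_qh^{1/2}\bPhi(j)^{1/q}.$$
Multiply by $h^{-1/2}e^{2j+2}$ and sum over $j$.

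$(b)$ The first claim fails with probability at most $ne^{-\ell}=e^{-L}$. For the second, let $u_j=e^{-j/L}$ and $t_j=L+\log L+j/L$ for $j\ge1$. Then $\sum_je^{-t_j}\le e^{-L}$.

For $0<\theta<3$, the log moment generating function of $B(u_j)-hu_j$ is at most $hu_j\theta^2/\{2(1-\theta/3)\}$. The Chernoff bound at the level $(2hu_jt_j)^{1/2}+t_j/3$ is therefore at most $e^{-t_j}$ \citep[Section 2.4]{blm}. By Doob's inequality for the exponential of the second martingale, the same bound holds for $\sup_{u\ge u_j}u_j\{B(u)/u-h\}$. So, with probability at least $1-e^{-L}$, for all $j$ and $u_j\le u\le u_je^{1/L}$,
$$B(u)-hu\le e^{1/L}\{(2hut_j)^{1/2}+t_j\}.$$
For such $u$ we have $j/L\le1+\log(1/u)$. As $e^{1/L}\le1+2/L$ and $(L+\log L)^{1/2}\le L^{1/2}+1$, we get
$$e^{1/L}t_j^{1/2}\le L^{1/2}+C\{1+\log(1/u)\}^{1/2}.$$
It suffices to consider $-1\le x<(2\ell)^{1/2}$. There, $t_j\le C\ell$ and $[u\{1+\log(1/u)\}]^{1/2}\le Cu^{1/4}\le Ce^{-2x}$.
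\end{proof}

Lemma \ref{lem:tail} also holds for the left tail, with $W_-$ in place of $W_+$. We argue for the side $z_i\ge0$. The other side is the same, with right limits taken at $z=0$. For $z\ge0$, let $G(z)$ and $R(z)$ be the numbers of `good' and of kept observations with $z_i\ge z$.

\begin{lemma}\label{lem:greedy}
For all $z\ge0$, the thinning rule satisfies
$$G(z)-\sup_{v\ge z}\max\{0,G(v)-\lfloor U(v)\rfloor\}\le R(z)\le U(z).$$
\end{lemma}

\begin{proof}
The upper bound holds since $U$ is non-negative and non-increasing. If no observation with $z_i\ge z$ is deleted, then $R(z)\ge G(z)$. Otherwise, let $v\ge z$ be the smallest deleted value. The deletion implies $R(v)\ge\lfloor U(v)\rfloor$. All observations in $[z,v)$ are kept, so $R(z)-R(v)\ge G(z)-G(v)$. Add the two inequalities.
\end{proof}

We next transfer Lemma \ref{lem:tail} to $G$. Suppose $\omega\le1/10$ and let $x=\tilde\mu+\tilde\sigma z$, so that $G(z)=N(x)$. Then $|x-z|\le\omega(1+z)$ and $\min(x,z)\ge0.9z-0.1$. The Mean Value Theorem gives
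\begin{equation}\label{shift}
|h\bPhi(x)-h\bPhi(z)|+|h\bPhi(x)-\tilde h\bPhi(z)|\le Cn\omega e^{-z^2/3}.
\end{equation}
If also the conclusion of Lemma \ref{lem:pilot} holds, then for all $z\ge0$,
\begin{equation}\label{counts}
|G(z)-h\bPhi(z)|+|G(z)-\tilde h\bPhi(z)|\le Yn^{1/2}e^{-z},
\end{equation}
where $Y=C(1+W_++W_-+n^{1/2}D)$. Each moment of $Y$ is bounded, by Lemma \ref{lem:tail}$(a)$ and (\ref{dkw}).

Let $C_0$ be the constant of Lemma \ref{lem:pilot} for the $\lambda_0$ of Theorem \ref{thm:upper}. Let $\mathcal S_n$ be the event that the preliminary estimators are well defined, that $\omega\le C_0(L/n)^{1/2}$, and that the bounds of Lemma \ref{lem:tail}$(b)$ hold for both tails.

\begin{lemma}\label{lem:feasible}
There is a $K_0$, depending only on $\lambda_0$, such that for $K\ge K_0$ and large $n$ we have $G\le U$ on $\mathcal S_n$, and hence $G\le R\le U$.
\end{lemma}

\begin{proof}
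For large $n$, $\omega\le1/10$ on $\mathcal S_n$. If $z>3\ell^{1/2}$, then $x\ge(2\ell)^{1/2}$ and $G(z)=0$. For smaller $z$, note that $(2L\alpha)^{1/2}\le(2L\beta)^{1/2}+L+|\alpha-\beta|$ for $\alpha,\beta\ge0$. Take $\alpha=h\bPhi(x)$ and $\beta=\tilde h\bPhi(z)$. Lemma \ref{lem:tail}$(b)$ and (\ref{shift}) give
$$G(z)\le\beta+(2L\beta)^{1/2}+C\big\{(nL)^{1/2}e^{-z^2/3}+n^{1/2}e^{-z}+\ell\big\}.$$
Let $K_0=\max(1,C)$. Since $G$ is integer valued, Lemma \ref{lem:greedy} gives $G\le R\le U$.
\end{proof}

Finally, for any non-empty index set $I$,
\begin{equation}\label{identity}
\bar y_I-\bar y_\zeta=\Big(\frac h{|I|}-1\Big)(\bar y_\zeta-\tilde\mu)+\frac{\tilde\sigma}{|I|}\Big(\sum_{i\in I}z_i-\sum_{i\in\zeta}z_i\Big).
\end{equation}
For the set kept by thinning, the last bracket is $X_+-X_-$. Here $X_+=\int_0^\infty(R-G)\,dz$, and $X_-$ is the same integral for the other side.

\subsection{Upper bounds and thresholds}

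\begin{proof}[Proof of Theorem \ref{thm:upper}]
$(a)$ By (\ref{dkw}), $D\le(L/n)^{1/2}$ with probability at least $1-2e^{-L}$. Lemmas \ref{lem:pilot} and \ref{lem:tail}$(b)$ then give $\PP(\mathcal S_n)\ge1-6e^{-L}$ for large $n$. On $\mathcal S_n$, each `outlier' has $|z_j|\ge(4\ell^{1/2}-0.1)/1.1>3\ell^{1/2}$ and is deleted. Since $R(0)\ge G(0)$ by Lemma \ref{lem:feasible}, all `good' observations are kept.

$(b)$ Consider the clean model. We first show that each moment of $n^{1/2}|\hat\mu_{\textsc t}-\bar y|$ is bounded. Let $\Omega=\{Y\le\kappa n^{1/2}\}$ for a small constant $\kappa>0$. On $\Omega$, Lemma \ref{lem:pilot} applies, $\omega\le1/10$, and (\ref{counts}) holds.

For $v\le3\ell^{1/2}$ we have $\lfloor U(v)\rfloor\ge\tilde h\bPhi(v)$, as $K\ell\ge1$. For larger $v$ we have $\tilde h\bPhi(v)\le Ce^{-v}$. By Lemma \ref{lem:greedy} and (\ref{counts}),
$$0\le G(z)-R(z)\le CYn^{1/2}e^{-z}\quad\text{on }\Omega .$$
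Hence $|X_\pm|\le CYn^{1/2}$, and at least $n/2$ observations are kept if $\kappa$ is small. By (\ref{identity}), $n^{1/2}|\hat\mu_{\textsc t}-\bar y|\le n^{1/2}|\bar y|+CY$ on $\Omega$. Outside $\Omega$, use $|\hat\mu_{\textsc t}-\bar y|\le2\max_i|\varepsilon_i|$ and the Cauchy--Schwarz inequality, noting that $\PP(\Omega^c)$ vanishes faster than any power of $n$. This proves the moment bounds.

Now $\hat\mu_{\textsc t}=\bar y$ when $\hat\zeta=\zeta$. By (\ref{premium}), part $(a)$ and H\"older's inequality, $\delta_n(\hat\mu_{\textsc t})\le C_qe^{-(1-2/q)L}$ for large $n$ and every $q>2$. As $q$ is arbitrary and $L\to\infty$, part $(b)$ follows.

$(c)$ We may replace $\Delta$ by $\min(\Delta,\log n)$, since this is also a gap and changes $b_n$ by $o(1)$. Lemma \ref{lem:pilot}, used with a proportion between $1/2$ and $\lambda$, and (\ref{dkw}) give $\omega=O_p(n^{-1/2})$. Since $L\to\infty$, both $\mathcal S_n$ and (\ref{counts}) hold with probability tending to one. We work on that event.

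By (\ref{envelope}) and (\ref{counts}), $U-G\le V$ for the non-increasing function
\begin{multline*}
V(z)=\{2L\tilde h\bPhi(z)\}^{1/2}+K(nL)^{1/2}e^{-z^2/3}\\
+(K+Y)n^{1/2}e^{-z}+K\ell\,1_{(z\le3\ell^{1/2})}.
\end{multline*}
All `outliers' have $|z_j|>\tau$, where $\tau=(\Delta-|\tilde\mu|)/\tilde\sigma$. So, for $z\le\tau$, we have $R(z)-R(\tau)\le G(z)-G(\tau)$. Combining this with Lemma \ref{lem:feasible},
\begin{equation}\label{sandwich}
0\le R(z)-G(z)\le V\{\max(z,\tau)\}\quad\text{for all }z\ge0 .
\end{equation}
Therefore $0\le X_\pm\le\tau V(\tau)+\int_\tau^\infty V\,dz$. We bound the contributions of the four terms of $V$.

We have $\tau=\Delta+O_p(n^{-1/2}\log n)$, so $\tau\pto\infty$ and $\bPhi(\tau)/\bPhi(\Delta)\pto1$. Also, $\bPhi(\tau+t)\le\bPhi(\tau)e^{-\tau t}$ for $t\ge0$, so $\int_\tau^\infty\bPhi^{1/2}dz\le2\bPhi(\tau)^{1/2}/\tau$. The first term thus contributes $\{1+o_p(1)\}h^{1/2}b_n$. The second contributes $o_p(h^{1/2}b_n)$, as $e^{-z^2/3}=o\{\bPhi(z)^{1/2}\}$ for $z\to\infty$. The third contributes $(K+Y)n^{1/2}(1+\tau)e^{-\tau}=o_p(n^{1/2})$. The fourth contributes at most $3K\ell^{3/2}=o(n^{1/2})$, by Assumption \ref{as:normal}$(ii)$. Because $X_+$ and $X_-$ are both non-negative,
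$$|X_+-X_-|\le\max(X_+,X_-)\le h^{1/2}\big[\{1+o_p(1)\}b_n+o_p(1)\big].$$

Next, (\ref{sandwich}) gives $0\le\hat h-h\le2V(0)=o_p(n)$. As $\bar y_\zeta-\tilde\mu=O_p(n^{-1/2})$, the bound on $\hat\mu_{\textsc t}-\bar y_\zeta$ follows from (\ref{identity}). In particular, $\hat\mu_{\textsc t}\pto0$, since $b_n=O(L^{1/2})$. Finally, (\ref{sandwich}) gives
$$0\le\sum_{i\in\hat\zeta}z_i^2-\sum_{i\in\zeta}z_i^2\le4\int_0^\infty zV(z)\,dz=O_p\{(nL)^{1/2}+\ell^2\}=o_p(n).$$
Since $h^{-1}\sum_{i\in\zeta}z_i^2\pto1$, we get $\hat\sigma_{\textsc t}\pto1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Let $f(t)=t-\log t$ and $t_n=2\log L+\log\log L$. Then $f(t_n)=2\log L+O(1)$. By Mills' ratio,
$$\log b_n^2=\log L+\log\Delta-\Delta^2/2+O(1)=-\{f(\Delta^2)-f(t_n)\}/2+O(1).$$
Since $1/2\le\dot f\le1$ on $[2,\infty)$, we see that $b_n\to0$ if and only if $s_n\to\infty$. Likewise, $b_n$ is bounded if and only if $s_n$ is bounded below.

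An estimator in the stated class satisfies (\ref{rate}) in the clean model, which has gap $\Delta$. By Theorem \ref{thm:lower}, full efficiency under all contaminations with that gap requires $b_n\to0$, and root-$n$ consistency requires that $b_n$ is bounded.

Conversely, the thinned average computed with $2L$ has premium at most $e^{-L}$ for large $n$, by Theorem \ref{thm:upper}$(b)$. It satisfies Theorem \ref{thm:upper}$(c)$ with $2^{1/2}b_n$ in place of $b_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:h}]
$(a)$ \emph{Sufficiency.} Let $\bar c=\min\{\log n,(n^{1/2}/a_n)^{1/3}\}$, with $\bar c=\log n$ if $a_n=0$. Then $\bar c\to\infty$. Let $\hat c$ be the largest integer $c\in[1,\bar c]$ with
\begin{equation}\label{window}
\#(i:|z_i|<c)\le h_\circ\{1-2\bPhi(c)\}+n^{1/2}c^{-2}.
\end{equation}
The estimator is $\bar y_I$ for $I=\{i:|z_i|<\hat c\}$. If this is undefined, use $\bar y$.

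For $c\le\bar c$ we have $|h-h_\circ|\le n^{1/2}c^{-3}$. By (\ref{counts}), the number of `good' observations with $|z_i|<c$ differs from $h_\circ\{1-2\bPhi(c)\}$ by at most $n^{1/2}(c^{-3}+2Ye^{-c})$. Let $c_n=\lfloor\min(\Delta/2,\bar c)\rfloor\to\infty$. With probability tending to one, this difference is at most $n^{1/2}c^{-2}$ for all $c\in[c_n,\bar c]$, and no `outlier' has $|z_j|<c_n$. Then (\ref{window}) holds at $c_n$, so $\hat c\ge c_n$.

Further, (\ref{window}) at $\hat c$ shows that $I$ holds at most $2n^{1/2}\hat c^{-2}$ `outliers'. Their values $|z_j|$ sum to at most $2n^{1/2}/\hat c=o_p(n^{1/2})$. On either side, the values $|z_i|$ of the `good' observations outside $I$ sum to
$$\hat cG(\hat c)+\int_{\hat c}^\infty G\,dz=h\varphi(\hat c)+o_p(n^{1/2}),$$
by (\ref{counts}). The leading terms from the two sides cancel. Hence $\sum_{i\in I}z_i-\sum_{i\in\zeta}z_i=o_p(n^{1/2})$, while $|I|/h\pto1$. Apply (\ref{identity}).

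\emph{Necessity.} Suppose $a_n\ge\kappa n^{1/2}$ along a subsequence, for some $\kappa>0$, and that $\hat\mu$ is fully efficient throughout the class. Let $\PP$ have $h=h_\circ$ and all `outliers' equal to $n$. Let $E_n=\{h^{1/2}|\hat\mu-\bar y_\zeta|>1\}$. Apply (\ref{contig}) with $A=(c,\infty)$ and $k=\lfloor\kappa n^{1/2}\rfloor$. It holds for each fixed $c$, and hence for some $c=c_n\to\infty$.

Using the resulting $\PP^S$ on the subsequence, and $\PP$ elsewhere, gives a diverging contamination in the class. Under $\PP^S$,
$$\bar y_\zeta-\bar y_{\zeta\setminus S}\ge(k/h_\circ)(c_n-\bar y_{\zeta\setminus S}).$$
As $\PP^S(E_n)\to0$, we get $n^{1/2}(\hat\mu-\bar y_{\zeta\setminus S})\pto\infty$ along the subsequence. This is a contradiction.

$(b)$ The first claim follows from Lemma \ref{lem:pilot} and (\ref{dkw}). For the second, suppose $\check h-h=o_p(n^{1/2})$ under a diverging contamination $\PP$. Repeat the last construction with $\kappa=1$ and $E_n=\{|\check h-h|>n^{1/2}/2\}$. Under $\PP^S$ there are $h-k$ `good' observations, but $\check h-(h-k)\ge n^{1/2}/3$ with probability tending to one.
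\end{proof}

\setlength{\bibsep}{0pt}
\begin{thebibliography}{99}

\bibitem[Anscombe(1960)]{anscombe}
Anscombe, F.~J. (1960). Rejection of outliers. \emph{Technometrics}, 2:123--147.

\bibitem[Armstrong et~al.(2024)]{aks}
Armstrong, T.~B., Kline, P., and Sun, L. (2024). Adapting to misspecification. arXiv:2305.14265.

\bibitem[Beran(1977)]{beran}
Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. \emph{Annals of Statistics}, 5:445--463.

\bibitem[Berenguer-Rico et~al.(2023)]{bjn}
Berenguer-Rico, V., Johansen, S., and Nielsen, B. (2023). A model where the least trimmed squares estimator is maximum likelihood. \emph{Journal of the Royal Statistical Society, Series B}, 85:886--912.

\bibitem[Bickel(1983)]{bickel83}
Bickel, P.~J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}, pages 511--528. Academic Press.

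\bibitem[Bickel(1984)]{bickel84}
Bickel, P.~J. (1984). Parametric robustness: small biases can be worthwhile. \emph{Annals of Statistics}, 12:864--879.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Brown and Low(1996)]{brownlow}
Brown, L.~D. and Low, M.~G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics}, 24:2524--2535.

\bibitem[Collins(1976)]{collins}
Collins, J.~R. (1976). Robust estimation of a location parameter in the presence of asymmetry. \emph{Annals of Statistics}, 4:68--85.

\bibitem[Efron(2004)]{efron}
Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. \emph{Journal of the American Statistical Association}, 99:96--104.

\bibitem[Gervini and Yohai(2002)]{gervini}
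Gervini, D. and Yohai, V.~J. (2002). A class of robust and fully efficient regression estimators. \emph{Annals of Statistics}, 30:583--616.

\bibitem[Hampel(1974)]{hampel}
Hampel, F.~R. (1974). The influence curve and its role in robust estimation. \emph{Journal of the American Statistical Association}, 69:383--393.

\bibitem[Hyv\"arinen(2007)]{hyvarinen}
Hyv\"arinen, A. (2007). Some extensions of score matching. \emph{Computational Statistics \& Data Analysis}, 51:2499--2512.

\bibitem[Klooster and Nielsen(2025)]{kn}
Klooster, J. and Nielsen, B. (2025). On (in)consistency of M-estimators under contamination. arXiv:2502.09145.

\bibitem[Lepski(1990)]{lepski}
Lepski, O.~V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications}, 35:454--466.

\bibitem[Luo and Gao(2024)]{luogao}
Luo, Y. and Gao, C. (2024). Adaptive robust confidence intervals. arXiv:2410.22647.

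\bibitem[Massart(1990)]{massart}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283.

\bibitem[Rieder(1994)]{rieder}
Rieder, H. (1994). \emph{Robust Asymptotic Statistics}. Springer.

\bibitem[Rousseeuw(1984)]{rousseeuw}
Rousseeuw, P.~J. (1984). Least median of squares regression. \emph{Journal of the American Statistical Association}, 79:871--880.

\bibitem[Shorack and Wellner(1986)]{sw}
Shorack, G.~R. and Wellner, J.~A. (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley.

\bibitem[Sun et~al.(2021)]{sun}
Sun, Q., Mao, R., and Zhou, W.-X. (2021). Adaptive capped least squares. arXiv:2107.00109.

\bibitem[Wang et~al.(2026)]{wang}
Wang, Q., Chai, S., and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.

\end{thebibliography}

\end{document}
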